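\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pen}{pen}
\newcommand{\E}{\mathbf E}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Graded Polynomial Kernel Classification and\\ Minimax Rates under Geometric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast polynomial kernel classification (FPC), due to Zeng, Wu, Lin and Zhou, minimizes the hinge loss over polynomials of a fixed degree. Its learning rate was established under a Tsybakov noise condition with exponent $q$ and a geometric noise condition with exponent $\alpha$. We determine the minimax rate under these two conditions. For $m$ samples and $q<\infty$, it is $m^{-\alpha/(\alpha+1)}$ if $\alpha<1$, $\sqrt{\log m/m}$ if $\alpha=1$, and $m^{-\alpha(q+1)/(\alpha(q+2)+q)}$ if $\alpha>1$. These rates are polynomially faster than those known for FPC, Gaussian support vector machines and histogram rules. They are attained, up to a factor $\sqrt{\log m}$ when $\alpha=1$, by a convex variant of FPC whose penalty is graded by degree and needs no tuning. The guarantee applies to the output of finitely many steps of the solver and also covers the weighted form of the geometric condition. We further find the exact exponent of FPC in dimension at least two, which shows that no choice of its degree gives the minimax rate.
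\end{abstract}

\section{Introduction}
Kernel classifiers are accurate, but the cost of training them grows quickly with the number $m$ of samples. A common remedy for large data sets is to work in a feature space of dimension far below $m$, as Nystr\"om and random feature methods do \cite{Rudi,Rahimi}. One then has to ask how much accuracy the smaller space gives up.

For binary classification in $\mathbb R^d$, Zeng, Wu, Lin and Zhou \cite{FPC} proposed fast polynomial kernel classification (FPC). It minimizes the empirical hinge loss over polynomials of degree at most $s$ by the alternating direction method of multipliers (ADMM). Their main result \cite[Theorem 3]{FPC} assumes Tsybakov noise with exponent $q$ and geometric noise with exponent $\alpha$. For any $0<p<2$, it gives the learning rate
\begin{equation}\label{old}
m^{-\frac{\alpha(q+1)}{\alpha(q+2+pq/2)+d(q+1)}}.
\end{equation}
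The best exponent we know to have been stated for any classifier under these assumptions alone is $\frac{\alpha(q+1)}{\alpha(q+2)+q+1}$. It is reached by support vector machines (SVMs) with Gaussian kernels \cite{SC,Hamm} and by histogram rules \cite{BS1}.

This paper finds the optimal rate and a polynomial kernel method that reaches it. The method, graded polynomial kernel classification (GPC), keeps the feature space, the loss and the ADMM solver of FPC. It splits the feature space into blocks according to degree and penalizes each block at the level of the label noise it can absorb. Under the assumptions of \cite{FPC}, its exponent is
\begin{equation}\label{new}
\min\left\{\frac{\alpha}{\alpha+1},\ \frac{\alpha(q+1)}{\alpha(q+2)+q}\right\},
\end{equation}
which exceeds both earlier exponents for every $d\ge1$, $\alpha>0$ and $0<q<\infty$.

Our analysis treats a larger family of distributions, in which the weighted geometric condition of Steinwart and Scovel \cite{SS} has its own exponent. We determine the minimax rate up to constants on the whole family. GPC attains it except in one critical case, where our bound for GPC loses a factor $\sqrt{\log m}$ and a tree classifier gives the exact order. We also sharpen \eqref{old} for FPC itself, and show that for $d\ge2$ FPC cannot reach \eqref{new}. The paper is theoretical and reports no experiments.

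Section \ref{sec:mot} explains the idea behind the penalty. Section \ref{sec:alg} gives the algorithm and discusses related work. Section \ref{sec:gen} states the learning rates, and Section \ref{sec:con} concludes. All proofs are in the appendices.

\section{Motivation and Roadmap}\label{sec:mot}
We first describe what limits FPC, and then set up an optimization problem that removes the limitation.

\subsection{Motivations}
Let $D=\{(x_i,y_i)\}_{i=1}^m$ be a sample with $y_i\in\{-1,1\}$. Let $\mathcal P_s^d$ be the space of polynomials in $d$ variables of degree at most $s$, whose dimension is $n=\binom{s+d}{d}$. An FPC estimator is any
\begin{equation}\label{fpc}
f_{D,n}\in\arg\min_{f\in\mathcal P_s^d}\frac1m\sum_{i=1}^m(1-y_if(x_i))_+ .
\end{equation}
A large degree is needed to classify points close to the decision boundary. The same large degree lets \eqref{fpc} fit noisy labels far from the boundary. The two effects can occur in different regions for one distribution, so tuning $s$ cannot avoid both.

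The geometric noise condition carries more information than the error at one degree. It says that the Bayes rule is approximated well at every degree. The high-degree part of a good polynomial is therefore small at most sample points, and we can afford to penalize its empirical norm.

\subsection{Graded feature mapping with polynomial kernels}
Take $s=2^J$. For $0\le j\le J$ put $V_j=\mathcal P_{2^j}^d$ and $n_j=\dim V_j$. The product formula for $\binom{2^j+d}{d}$ gives
\begin{equation}\label{dim}
n_j\asymp 2^{jd},\qquad \frac32\le\frac{n_{j+1}}{n_j}\le 2^d,\qquad \sum_{i\le j}n_i\le 3n_j .
\end{equation}
For almost every choice of $n_j$ centers $\eta$, the kernel features $(1+\eta\cdot x)^{2^j}$ span $V_j$ \cite{LZ}. Any other basis would serve equally well.

We equip $\mathbb R^m$ with the inner product $\langle u,v\rangle=\frac1m\sum_iu_iv_i$ and its norm $\|\cdot\|$. Whenever a function is used as a vector, we mean its values at $x_1,\dots,x_m$. Let $E_j\subset\mathbb R^m$ be the image of $V_j$, and let $\Pi_j$ be the orthogonal projection onto $E_j$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The graded penalty is
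\[
\Omega(u)=\sum_{j=0}^J\lambda_j\|\Delta_ju\|,\qquad \lambda_j=5\sqrt{n_j/m}.
\]
We replace \eqref{fpc} by the convex problem
\begin{equation}\label{gpc}
\min\left\{\frac1m\sum_{i=1}^m(1-y_if(x_i))_++\Omega(f):\ f\in\mathcal P_s^d,\ \max_i|f(x_i)|\le1\right\}.
\end{equation}

\subsection{ADMM for the graded problem}
Write $y=(y_1,\dots,y_m)$. On the constraint set the empirical hinge loss equals $1-\langle y,f\rangle$. Thus \eqref{gpc} amounts to minimizing $\Omega(u)-\langle y,v\rangle$ over $u\in E_J$ and $v\in[-1,1]^m$ subject to $u=v$. With
\[
\mathcal L(u,v,w)=\Omega(u)-\langle y,v\rangle+\langle w,u-v\rangle+\tfrac12\|u-v\|^2
\]
and $v^0=w^0=0$, the ADMM iteration is
\begin{equation}\label{admm}
u^{l+1}=\arg\min_{u\in E_J}\mathcal L(u,v^l,w^l),\quad
v^{l+1}=\arg\min_{v\in[-1,1]^m}\mathcal L(u^{l+1},v,w^l),\quad
w^{l+1}=w^l+u^{l+1}-v^{l+1}.
\end{equation}

\section{Graded Polynomial Kernel Classification}\label{sec:alg}
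This section shows that \eqref{admm} is easy to run, states the algorithm, and places it in the literature.

\subsection{On feasibility and convergence of ADMM}
Let $\clip$ denote truncation to $[-1,1]$, applied to each coordinate.

\begin{lemma}\label{lem:closed}
With $z=v^l-w^l$, the updates in \eqref{admm} are
\[
u^{l+1}=\sum_{j:\,\Delta_jz\ne0}\Big(1-\frac{\lambda_j}{\|\Delta_jz\|}\Big)_+\Delta_jz,\qquad v^{l+1}=\clip(u^{l+1}+w^l+y).
\]
\end{lemma}

The next theorem is the ergodic estimate of He and Yuan \cite{HY} specialized to our problem. Its constants do not depend on the sample or on the conditioning of the features. This allows us to analyze the iterates directly, without solving \eqref{gpc} exactly.

\begin{theorem}\label{thm:admm}
Let $\bar u=\frac1T\sum_{l=1}^Tu^l$ and $\bar v=\frac1T\sum_{l=1}^Tv^l$. For every $g\in E_J\cap[-1,1]^m$,
\[
\Omega(\bar u)-\langle y,\bar v\rangle+3\|\bar u-\bar v\|\le\Omega(g)-\langle y,g\rangle+\frac5T .
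\]
\end{theorem}

Both statements are proved in \textit{Appendix A}.

\subsection{The algorithm}
A block of high degree can be tiny on the sample and still large elsewhere. Algorithm \ref{alg} therefore ends by discarding the negligible top blocks.

\begin{algorithm}[h]
\caption{Graded Polynomial kernel Classification (GPC)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the sample $D$, a maximal degree $s=2^J$ and a number of steps $T$.
\STATE \textbf{Update:} run $T$ steps of \eqref{admm} and form the average $\bar u$.
\STATE \textbf{Truncate:} let $\hat\jmath$ be the least $j\in\{0,\dots,J\}$ with $\|\bar u-\Pi_j\bar u\|^2\le n_j/m$.
\STATE \textbf{Output:} any $\hat f_D\in V_{\hat\jmath}$ whose vector of sample values is $\Pi_{\hat\jmath}\bar u$.
\end{algorithmic}
\end{algorithm}

Gram--Schmidt orthogonalization of the features, in order of degree, gives bases for all blocks in $\mathcal O(mn^2)$ arithmetic operations. Each step then costs $\mathcal O(mn)$. The total is $\mathcal O(mn(n+T))$, the same as for $T$ steps of FPC.

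\subsection{Related works}
Rates for SVMs with polynomial kernels were obtained in \cite{ZJ,Tong}, and \cite{FPC} removed the regularizer. Gaussian SVMs under geometric noise were analyzed in \cite{SS,SC,Hamm}. Faster rates are known under further assumptions, such as a support of low dimension \cite{Hamm}, a rectifiable boundary that confines the noise \cite{BS1,BS2}, or a boundary given by a regular function \cite{Kim,GP}. We assume none of these. Hanneke, Wang and Xu \cite{HWX} recently found the exact rate under Tsybakov noise for a VC class containing the Bayes rule. Here no fixed VC class contains all admissible Bayes rules.

The form of \eqref{new} is familiar from entropy theory. With entropy exponent $1/\alpha$, its second term is the exponent of Tsybakov \cite{Tsy}, and its first term appears for large classes of sets in \cite{Han}. Those results use nonconvex minimization over a known class of sets. In our setting the admissible sets depend on the unknown input distribution. Spatially adaptive trees \cite{SN} and nearest neighbor rules \cite{BDFM} also work at several scales, with bounds that contain logarithmic factors. Our tree for the critical case follows the approach of \cite{SN} with a different penalty.

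The penalty $\Omega$ is a group lasso \cite{YL} in empirical norms, as in \cite{KY}. Penalties that adapt to Tsybakov noise were developed in \cite{TvdG,Tarigan}, and the truncation step is in the spirit of Lepski's method \cite{Lepski}. To pass from the sample to an arbitrary input distribution without losing a logarithm, we combine two known devices. These are exchangeability of leverage scores, as used in \cite{MVZ}, and PAC-Bayesian smoothing \cite{AC}.

\section{Generalization Error Analysis}\label{sec:gen}
As in \cite{FPC}, let $X=\{x\in\mathbb R^d:x(i)\ge0,\ \sum_ix(i)\le1\}$, and let $D$ be drawn i.i.d.\ from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Fix a Borel version of $\mu(x)=2\mathbf P[y=1|x]-1$. With $\sgn0=1$, the Bayes rule is $f_c=\sgn\mu$. The misclassification error $\cR$ of a classifier $\mathcal C$ satisfies
\[
\cR(\mathcal C)-\cR(f_c)=\int_{\{\mathcal C\ne f_c\}}|\mu|\,d\rho_X .
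\]
Let $\tau_x$ be the Euclidean distance from $x$ to $\{x'\in X:\mu(x)\mu(x')\le0\}$. This is the distance to the decision boundary used in \cite{SS,FPC}.

\begin{definition}
The distribution $\rho$ has Tsybakov noise exponent $q\in(0,\infty]$ if, for some $\hat c_q\in(0,1]$,
\begin{equation}\label{T}
\rho_X(\{|\mu|\le\hat c_qt\})\le t^q,\qquad 0<t<1 .
\end{equation}
\end{definition}

\begin{definition}
The distribution $\rho$ has geometric noise exponent $\alpha>0$ and weighted geometric noise exponent $\beta>0$ if, for some $c>0$ and all $t>0$,
\begin{align}
\int_X\exp(-\tau_x^2/t)\,d\rho_X&\le ct^{d\alpha/2},\label{G}\\
\int_X|\mu(x)|\exp(-\tau_x^2/t)\,d\rho_X&\le ct^{d\beta/2}.\label{W}
\end{align}
\end{definition}

The condition in \cite[Definition 2]{FPC} has the weight $|f_\rho|$, where $f_\rho$ is the sign of $\mu$. Under \eqref{T} this weight is $1$ almost everywhere, so that condition is \eqref{G}. The condition of \cite{SS} is \eqref{W}. Up to constants, the two are equivalent to
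\begin{equation}\label{tail}
\rho_X(\{\tau_x\le r\})\le Cr^{d\alpha},\qquad \int_{\{\tau_x\le r\}}|\mu|\,d\rho_X\le Cr^{d\beta},\qquad r>0 .
\end{equation}
To see this, take $t=r^2$ in one direction and use $e^{-\tau^2/t}=\int_0^\infty e^{-u}\mathbf 1\{\tau\le\sqrt{tu}\}\,du$ in the other. Thus $d\alpha$ and $d\beta$ are the margin and margin-noise exponents of \cite[Chap.~8]{SC}.

Condition \eqref{G} implies \eqref{W} with $\beta=\alpha$. Conversely, \eqref{T} and \eqref{W} imply \eqref{G} with $\alpha=\beta q/(q+1)$, as one sees by splitting $\{\tau_x\le r\}$ at $|\mu|=\hat c_qr^{d\beta/(q+1)}$. We therefore lose nothing by assuming
\[
\alpha\le\beta\le\bar\beta:=\alpha(q+1)/q .
\]
Expressions in $q$ are read as limits when $q=\infty$. The assumptions of \cite{FPC} are the endpoint $\beta=\alpha$, and those of \cite{SS} are the endpoint $\beta=\bar\beta$.

Let $\mathcal M$ be the set of distributions satisfying \eqref{T}--\eqref{W}. Throughout, $m\ge2$. The letter $C$ and the symbol $\asymp$ refer to constants depending only on $d,q,\alpha,\beta,\hat c_q$ and $c$. Define $\kappa$, $\theta$ and $\theta_0$ by
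\begin{equation}\label{theta}
\kappa=\frac{q+1}{q+2},\qquad
\frac1\theta=2+\max\Big\{\frac{1-\alpha}{\beta},\frac{1-\alpha}{\bar\beta}\Big\},\qquad
\frac1{\theta_0}=\frac1\kappa+\frac1\beta .
\end{equation}
We call the case $\alpha=1$, $\beta<\bar\beta$ \emph{critical}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\rho\in\mathcal M$, and run Algorithm \ref{alg} with any $s=2^J\ge m^{\theta/(d\beta)}$ and any $T\ge m^\theta$. Outside the critical case, for every $0<\delta<1$, with probability at least $1-\delta$,
\[
\cR(\sgn\hat f_D)-\cR(f_c)\le Cm^{-\theta}\log\frac2\delta .
\]
In the critical case the same bound holds with an additional factor $\log m$.
\end{theorem}

The proof is in \textit{Appendix B}. Since $\theta<\min\{1,\beta\}$, the choice $s\ge m^{1/d}$, $T=m$ is valid for all exponents at once. GPC thus needs neither knowledge of the exponents nor a validation set. Such knowledge only saves computation, since a feature space of dimension $n\asymp m^{\theta/\beta}=o(m)$ suffices.

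The next theorem, proved in \textit{Appendix C}, shows that the exponent $\theta$ cannot be improved.

\begin{theorem}\label{thm:minimax}
There is $c_0=c_0(d,\alpha,\beta)$ such that, for $c\ge c_0$,
\[
\inf_{\mathcal C_D}\sup_{\rho\in\mathcal M}\E\big[\cR(\mathcal C_D)-\cR(f_c)\big]\asymp
\begin{cases}
\sqrt{\log m/m}&\text{in the critical case},\\
m^{-\theta}&\text{otherwise},
\end{cases}
\]
where the infimum is over all learning rules.
\end{theorem}

Our last theorem, proved in \textit{Appendix D}, identifies the exponent of the original estimator \eqref{fpc}.

\begin{theorem}\label{thm:fpc}
(a) Let $\rho\in\mathcal M$, $0<\delta<1$ and $s=\lceil(m/\log m)^{\theta_0/(d\beta)}\rceil$. With probability at least $1-\delta$, every minimizer in \eqref{fpc} satisfies
\[
\cR(\sgn f_{D,n})-\cR(f_c)\le C\Big(\frac{\log m}{m}\Big)^{\theta_0}\log\frac2\delta .
\]
(b) Let $d\ge2$, $q<\infty$ and $c\ge c_0(d,\alpha,\beta)$. For every sufficiently large $m$ there is $\rho\in\mathcal M$ such that
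\[
\E\big[\cR(\sgn f_{D,n})-\cR(f_c)\big]\ge m^{-\theta_0}/64,
\]
even if the degree and the minimizer are chosen with knowledge of both $D$ and $\rho$.
\end{theorem}

We now compare these results with earlier ones. For $\beta=\alpha$, the exponent $\theta$ is \eqref{new} and $\theta_0=\frac{\alpha(q+1)}{\alpha(q+2)+q+1}$. Theorem \ref{thm:fpc}(a) thus already removes both $p$ and $d$ from \eqref{old}. For general $\beta$, the exponent $\theta_0$ is the one known for Gaussian SVMs, with an arbitrarily small loss in \cite[(8.18)]{SC} and a logarithmic loss in \cite{Hamm}. It also follows for histograms from \cite[Sec.~4]{BS1}.

Since $1/\theta_0=2+1/\beta-\alpha/\bar\beta$, we have $\theta>\theta_0$ whenever $\beta<\bar\beta$, and $\theta=\theta_0$ when $\beta=\bar\beta$. The known exponent is therefore optimal only at that endpoint. For example, if $d=10$, $q=1$ and $\alpha=\beta=2$, the exponent in \eqref{old} is below $2/13$, while $\theta_0=1/2$ and $\theta=4/7$.

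\section{Conclusion}\label{sec:con}
We determined the minimax rate of classification under Tsybakov and geometric noise, with no condition on the density of the inputs or the smoothness of the boundary. The rate changes form at $\alpha=1$. Under the assumptions of \cite{FPC}, with $d\ge2$ and $q<\infty$, FPC misses it by a power of $m$. A graded penalty closes this gap and keeps ADMM updates in closed form. In the critical case our bound for GPC is larger than the minimax rate by $\sqrt{\log m}$, and we do not know whether GPC really loses this factor.

\appendices
\section*{Appendix A. Proofs of Lemma \ref{lem:closed} and Theorem \ref{thm:admm}}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
The vector $u^{l+1}$ minimizes $\sum_j(\lambda_j\|\Delta_ju\|+\frac12\|\Delta_ju-\Delta_jz\|^2)$ over $E_J$. The blocks are orthogonal, so each term is minimized separately, by shortening $\Delta_jz$ by $\min\{\lambda_j,\|\Delta_jz\|\}$. Completing the square shows that $v^{l+1}$ is the projection of $u^{l+1}+w^l+y$ onto $[-1,1]^m$.
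\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:admm}]
Write $u^+,v^+,w^+$ for the iterates with index $l+1$. The optimality conditions of the two minimizations give
\[
\Omega(u^+)-\Omega(g)\le\langle v^l-v^+-w^+,u^+-g\rangle,\qquad
\langle y,g-v^+\rangle\le\langle w^+,v^+-g\rangle .
\]
Add them and use $w^+-w^l=u^+-v^+$. For every $w\in\mathbb R^m$ we get
\begin{align*}
&\Omega(u^+)-\Omega(g)+\langle y,g-v^+\rangle+\langle w,u^+-v^+\rangle
\le\langle w-w^+,w^+-w^l\rangle+\langle v^l-v^+,u^+-g\rangle\\
&\qquad=\tfrac12\big(\|w-w^l\|^2-\|w-w^+\|^2+\|v^l-g\|^2-\|v^+-g\|^2-\|v^l-u^+\|^2\big).
\end{align*}
The average of the right side over $0\le l<T$ is at most $(\|w\|^2+1)/(2T)$. Use the convexity of $\Omega$, and take $w$ of norm $3$ in the direction of $\bar u-\bar v$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm:main}}
Write $P\varphi=\int\varphi\,d\rho_X$ and $P_m\varphi=\frac1m\sum_i\varphi(x_i)$. A random variable $Z\in[0,1]$ satisfies
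\begin{equation}\label{mgf}
\E e^Z\le e^{2\E Z},\qquad \E e^{-Z}\le e^{-\E Z/2}.
\end{equation}
Hence, for a fixed $\varphi:X\to[0,b]$, with probability at least $1-e^{-t}$,
\begin{equation}\label{chernoff}
P_m\varphi\le2P\varphi+bt/m .
\end{equation}

Let $\varepsilon_i=y_i-\mu(x_i)$, so that $\|\varepsilon\|\le2$. Conditionally on the inputs, Hoeffding's lemma gives
\begin{equation}\label{hoef}
\E\exp\Big(\sum_ia_i\varepsilon_i\Big)\le\exp\Big(\frac12\sum_ia_i^2\Big),\qquad a\in\mathbb R^m .
\end{equation}
Let $\Pi$ be an orthogonal projection of rank at most $\nu$ that depends only on the inputs, and let $G$ be an independent standard Gaussian vector. By \eqref{hoef},
\[
\E e^{m\|\Pi\varepsilon\|^2/4}=\E e^{G^T\Pi\varepsilon/\sqrt2}\le\E e^{G^T\Pi G/4}\le2^{\nu/2}.
\]
Markov's inequality then gives
\begin{equation}\label{proj}
\mathbf P\big[\|\Pi\varepsilon\|>\sqrt{6\nu/m}\big]\le e^{-\nu}.
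\end{equation}

We need three lemmas. The first approximates the Bayes rule. It uses the classical generalized Jackson kernel \cite{DL} in place of the Bernstein polynomials of \cite{Tong,FPC}.

\begin{lemma}\label{lem:approx}
For every integer $s\ge1$ there is $g\in\mathcal P_s^d$ with $|g|\le1$ on $X$ and
\[
P|g-f_c|\le Cs^{-d\alpha},\qquad P(|\mu||g-f_c|)\le Cs^{-d\beta}.
\]
\end{lemma}

\begin{proof}
Fix an integer $b$ with $2b-1>d\beta$, and put $N=\lfloor s/(db)\rfloor+1$. Let
\[
\mathcal J(u)=c_N\big(\sin(Nu/2)/\sin(u/2)\big)^{2b}
\]
be normalized to have integral $1$ over $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $b(N-1)\le s/d$. The ratio of sines has modulus at least $2N/\pi$ for $|u|\le\pi/N$, and at most $\pi/|u|$ for $|u|\le\pi$. Thus $c_N\le CN^{1-2b}$ and $\int_{r\le|u|\le\pi}\mathcal J\le C(sr)^{1-2b}$.

Let $F$ be $f_c$ composed with the nearest-point projection of $\mathbb R^d$ onto $X$. The projection is $1$-Lipschitz, so $F=f_c(x)$ on the open ball of radius $\tau_x$ about any $x\in X$. Define
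\[
g(\cos\vartheta_1,\dots,\cos\vartheta_d)=\int_{[-\pi,\pi]^d}F\big(\cos(\vartheta_1-u_1),\dots,\cos(\vartheta_d-u_d)\big)\prod_i\mathcal J(u_i)\,du .
\]
In each $\vartheta_i$ the right side is an even trigonometric polynomial of degree at most $s/d$. Hence $g\in\mathcal P_s^d$, and $|g|\le1$ on $[-1,1]^d$.

For $x=(\cos\vartheta_i)_i\in X$, the value of $F$ in the integral is $f_c(x)$ whenever all $|u_i|<\tau_x/\sqrt d$. Therefore $|g(x)-f_c(x)|\le C\min\{1,(s\tau_x)^{1-2b}\}$. Integrate over $\{s\tau_x\le1\}$ and the shells $\{2^i<s\tau_x\le2^{i+1}\}$, $i\ge0$, using \eqref{tail}. Both series converge because $2b-1>d\beta\ge d\alpha$.
\end{proof}

The second lemma is an empirical form of the usual variance bound under Tsybakov noise. For $v\in[-1,1]^m$ define the affine functional
\[
A(v)=\langle\mu,f_c-v\rangle=\frac1m\sum_i|\mu(x_i)|\,|f_c(x_i)-v_i| .
\]

\begin{lemma}\label{lem:var}
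Let $1\le t\le\nu\le m$. With probability at least $1-e^{-t}$, all $v\in[-1,1]^m$ satisfy
\[
16\sqrt{\nu/m}\,\|v-f_c\|\le\tfrac12A(v)+C(\nu/m)^\kappa .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\nu/m$ and $\gamma=\hat c_q\sigma^{1-\kappa}$. By \eqref{T}, $\rho_X(\{|\mu|<\gamma\})\le\sigma^{2\kappa-1}$. By \eqref{chernoff}, with the stated probability this set contains at most a fraction $3\sigma^{2\kappa-1}$ of the sample. Then $\|v-f_c\|^2\le12\sigma^{2\kappa-1}+2A(v)/\gamma$, and so
\[
16\sqrt\sigma\,\|v-f_c\|\le16\sqrt{12}\,\sigma^\kappa+\tfrac12A(v)+256\,\sigma/\gamma .
\]
Finally, $\sigma/\gamma=\sigma^\kappa/\hat c_q$.
\end{proof}

The third lemma passes from the sample to $\rho_X$. A covering number argument would lose a logarithm here, and the penalty lets us avoid that loss. Put
\[
\psi_f=|\mu|\min\{1,(f-f_c)^2\},\qquad\text{so that}\qquad \cR(\sgn f)-\cR(f_c)\le P\psi_f .
\]

\begin{lemma}\label{lem:transfer}
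Fix a Borel function $g$, a level $0\le\ell\le J$ and $1\le t\le m/4$. With probability at least $1-3e^{-t}$, all $h\in V_\ell$ satisfy
\[
P\psi_{g+h}\le C\big(P_m\psi_{g+h}+\Omega(h)+tn_\ell/m\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: leverage.} Take $\lceil t\rceil$ disjoint groups of indices, each of size $m_0=\lfloor m/(2\lceil t\rceil)\rfloor\ge1$. The set $S'$ of remaining indices has at least $m/2$ elements. For a group $S$ put $|f|_S^2=\sum_{i\in S}f(x_i)^2$ and
\[
\sigma_j(x)=\sup\{f(x)^2:f\in V_j,\ |f|_S\le1\}\in[0,\infty],\qquad
\chi(x)=\min\Big\{1,\sum_{j\le\ell}\sigma_j(x)\Big\}.
\]
With $\infty/\infty=1$, we have
\[
\frac{\sigma_j(x)}{1+\sigma_j(x)}=\sup\{f(x)^2:f\in V_j,\ |f|_S^2+f(x)^2\le1\}.
\]
This is the last diagonal entry of the orthogonal projection of $\mathbb R^{m_0+1}$ onto the values of $V_j$ at $((x_i)_{i\in S},x)$. The trace of that projection is at most $n_j$. If $x\sim\rho_X$ is independent of the sample, exchangeability shows that the entry has mean at most $n_j/(m_0+1)\le4tn_j/m$.

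Since $\min\{1,\sigma\}\le2\sigma/(1+\sigma)$, \eqref{dim} gives $\E P\chi\le24tn_\ell/m$. By Markov's inequality and independence of the groups, with probability at least $1-e^{-t}$ some group satisfies
\begin{equation}\label{lev}
P\chi\le24e\,tn_\ell/m .
\end{equation}
Condition on the inputs of all groups and fix such a group $S$.

\emph{Step 2: a random perturbation.} Let $W_j$ be a complement of $\{f\in V_j:|f|_S=0\}$ in $V_j$. It is a Euclidean space under $|\cdot|_S$, of dimension $r_j\in[1,n_j]$. Draw independent $\zeta_j\in W_j$ with densities proportional to $\exp(-\sqrt{n_j}|\zeta_j|_S)$, and put $\zeta=\sum_{j\le\ell}\zeta_j$. The radius $|\zeta_j|_S$ has a gamma law with second moment $r_j(r_j+1)/n_j$. By rotation invariance, $\zeta_j$ is centered and its covariance is the identity times $(r_j+1)/n_j\le2$. Hence
\begin{equation}\label{zeta}
\E_\zeta\,\zeta(x)^2\le2\sum_{j\le\ell}\sigma_j(x).
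\end{equation}
Let $\Phi(f)=\frac{|S'|}2P\psi_{g+f}-\sum_{i\in S'}\psi_{g+f}(x_i)$. By \eqref{mgf}, Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-t}$ over the inputs indexed by $S'$,
\begin{equation}\label{pac}
\E_\zeta e^{\Phi(\zeta)}\le e^t,\qquad \sum_{i\in S'}\chi(x_i)\le2mP\chi+t .
\end{equation}
This event does not involve $h$, and the rest of the proof is deterministic on it.

\emph{Step 3: shifting the perturbation.} Given $h\in V_\ell$, choose $h_j\in W_j$ that agrees on $S$ with the vector $\Delta_jh\in E_j$. Put $\tilde h=\sum_{j\le\ell}h_j$. We have
\[
\sum_{j\le\ell}\sqrt{n_j}\,|h_j|_S\le\sum_{j\le\ell}\sqrt{n_jm}\,\|\Delta_jh\|\le m\Omega(h).
\]
By the triangle inequality, the density of $(h_j+\zeta_j)_j$ is at most $e^{m\Omega(h)}$ times that of $(\zeta_j)_j$. Jensen's inequality and \eqref{pac} give $\E_\zeta\Phi(\tilde h+\zeta)\le m\Omega(h)+t$. With $\bar\psi=\E_\zeta\psi_{g+\tilde h+\zeta}$, it follows that
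\begin{equation}\label{smooth}
\frac m4P\bar\psi\le\sum_{i\in S'}\bar\psi(x_i)+m\Omega(h)+t .
\end{equation}

The polynomial $\tilde h-h\in V_\ell$ vanishes on $S$. It therefore vanishes wherever $\sigma_\ell<\infty$, and in particular wherever $\chi<1$. By \eqref{zeta}, $\E_\zeta\min\{1,(\tilde h+\zeta-h)^2\}\le2\chi$ at every point. Since $\psi_f\le2\psi_{f'}+2\min\{1,(f-f')^2\}$ for all $f$ and $f'$, we obtain
\[
\psi_{g+h}\le2\bar\psi+4\chi,\qquad \bar\psi\le2\psi_{g+h}+4\chi .
\]
Insert these in \eqref{smooth}, and bound the terms in $\chi$ by \eqref{lev} and \eqref{pac}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\omega=m^{-\theta}$ and $t=\log(10/\delta)$. Let $B=t\omega\log(em)$ in the critical case and $B=t\omega$ otherwise. We show that the excess error is at most $CB$ with probability at least $1-10e^{-t}$. Since the excess error is at most $1$, we may assume that $B$ is below a small constant.

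\emph{Step 1: two degrees.} Let $k$ and $K$ be the least integers with $2^{kd\bar\beta}\ge1/\omega$ and $2^{Kd\beta}\ge1/\omega$. Then $0\le k\le K\le J$, $n_k\asymp\omega^{-1/\bar\beta}$ and $n_K\asymp\omega^{-1/\beta}$. By \eqref{theta}, $1/m\le\omega^{2+(1-\alpha)/b}$ for both $b=\beta$ and $b=\bar\beta$. Consequently $n_j^{1-\alpha}/m\le C\omega^2$ for $j\in\{k,K\}$, and
\[
n_k/m\le C\omega^{2-\alpha/\bar\beta}=C\omega^{1/\kappa},\qquad n_K/m\le C\omega^{2-\alpha/\beta}\le C\omega .
\]
With $\nu=\max\{n_k,t\}$, this gives
\begin{equation}\label{balance}
(\nu/m)^\kappa+\sum_{j=k+1}^K\sqrt{n_j^{1-\alpha}/m}+n_K^{-\beta}+n_K/m+1/T\le CB .
\end{equation}
Indeed, for $\alpha\ne1$ the sum is comparable to a geometric sum and is controlled by its end terms. For $\alpha=1$ it has $K-k\le C\log m$ equal terms, and it is empty if $\beta=\bar\beta$. As $B$ is small, we also have $16\sqrt{\nu/m}\le1/2$, and hence $t\le m/4$.

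\emph{Step 2: a good event.} Let $g_j\in V_j$ be the polynomial of Lemma \ref{lem:approx} for degree $2^j$, and put $g=g_K$. Let $I=\{j\le J:n_j\le\nu\}$, an initial segment containing $0,\dots,k$. Write $\Omega=\Omega'+\Omega''$ for the parts of the penalty indexed by $I$ and by its complement. The projection $\Pi'=\sum_{j\in I}\Delta_j$ has rank at most $\nu$. Also $\sum_{j\notin I}e^{-n_j}\le2e^{-t}$, because these $n_j$ are distinct integers larger than $t$.

By \eqref{proj}, with probability at least $1-3e^{-t}$, we have $\|\Pi'\varepsilon\|\le\sqrt{6\nu/m}$ and $\|\Delta_j\varepsilon\|\le\lambda_j/2$ for all $j\notin I$. Then
\begin{equation}\label{noise}
\langle\varepsilon,h\rangle\le\sqrt{6\nu/m}\,\|h\|+\tfrac12\Omega''(h),\qquad h\in E_J .
\end{equation}
Next apply \eqref{chernoff} to $|\mu||g-f_c|$ with parameter $t$, and to $(g-g_{j-1})^2$ with parameter $n_j$. By Lemma \ref{lem:approx}, with probability at least $1-3e^{-t}$,
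\[
A(g)\le Cn_K^{-\beta}+2t/m,\qquad
\|g-g_{j-1}\|^2\le Cn_j^{-\alpha}+4n_j/m\quad(j\notin I,\ j\le K).
\]
We have $\|\Delta_jg\|\le\|g-g_{j-1}\|$ since $\Delta_jg_{j-1}=0$, and $\Delta_jg=0$ for $j>K$. Thus \eqref{dim} and \eqref{balance} give
\begin{equation}\label{comp}
A(g)+\Omega''(g)\le CB .
\end{equation}
We work on the event where \eqref{noise}, \eqref{comp} and the conclusion of Lemma \ref{lem:var} hold. Its probability is at least $1-7e^{-t}$.

\emph{Step 3: the error on the sample.} Put $h=\bar u-g\in E_J$ and $r=\|\bar u-\bar v\|$. Since $y=\mu+\varepsilon$ and $\|\varepsilon\|\le2$,
\[
\langle y,g-\bar v\rangle\ge A(\bar v)-A(g)-\langle\varepsilon,h\rangle-2r .
\]
The triangle inequality gives $\Omega(\bar u)-\Omega(g)\ge\Omega''(h)-2\Omega''(g)-\Omega'(h)$. The Cauchy--Schwarz inequality and \eqref{dim} give $\Omega'(h)\le5\sqrt{3\nu/m}\,\|h\|$. Insert these bounds, \eqref{noise} and \eqref{comp} in Theorem \ref{thm:admm}. Since $\frac32\cdot5\sqrt3+\sqrt6<16$, we get
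\[
A(\bar v)+r+\tfrac12\Omega(h)\le CB+16\sqrt{\nu/m}\,\|h\| .
\]
Now $\|h\|\le r+\|\bar v-f_c\|+\|g-f_c\|$. By Lemma \ref{lem:var}, the last term is at most $r/2+A(\bar v)/2+CB$. Hence there is a constant $C_1$ such that
\begin{equation}\label{insample}
A(\bar v)+r+\Omega(h)\le C_1B,\qquad n_K/m\le C_1B .
\end{equation}

\emph{Step 4: the selected degree.} Let $\ell$ be the least $j\in\{K,\dots,J\}$ with $n_j/m\ge C_1B$, or $\ell=J$ if there is none. This level is deterministic, and $n_\ell/m\le2^dC_1B$ by \eqref{dim}. If $\ell<J$, then $g\in V_\ell$ and \eqref{insample} give
\[
\|\bar u-\Pi_\ell\bar u\|=\|h-\Pi_\ell h\|\le\Omega(h)/\lambda_\ell\le\sqrt{n_\ell/m}.
\]
So $\hat\jmath\le\ell$ in all cases, and $z=\bar u-\Pi_{\hat\jmath}\bar u$ satisfies $\|z\|^2\le n_\ell/m$. The polynomial $\hat f_D-g$ lies in $V_\ell$ and has sample values $h-z$. Therefore
\[
\Omega(\hat f_D-g)=\sum_{j\le\ell}\lambda_j\|\Delta_j(h-z)\|\le\Omega(h)+5\sqrt{3n_\ell/m}\,\|z\|\le CB .
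\]
Moreover,
\[
P_m\psi_{\hat f_D}\le4A(\bar v)+2\|\hat f_D-\bar v\|^2\le4A(\bar v)+4r^2+4\|z\|^2\le CB .
\]
Lemma \ref{lem:transfer} now gives $P\psi_{\hat f_D}\le CB$ outside a further event of probability $3e^{-t}$. This proves the theorem.
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{thm:minimax}}
Put $a=1/(2d)$ and $Q_0=[a,2a]^d\subset X$. The lower bounds use Assouad's hypercube method, as in \cite{AT}, with cubes of several sizes.

\begin{lemma}\label{lem:assouad}
Take finitely many disjoint open cubes $Q\subset Q_0$ with sides $l_Q$, together with numbers $p_Q>0$ and $\gamma_Q\in(0,1]$. Suppose that $mp_Q\gamma_Q^2\le1/4$ for all $Q$, that $\sum_Qp_Q\le\min_Q\gamma_Q^q$, and that
\begin{equation}\label{cubes}
\sum_{l_Q\le l}p_Q\le(l/a)^{d\alpha},\qquad \sum_{l_Q\le l}p_Q\gamma_Q\le(l/a)^{d\beta},\qquad l>0 .
\end{equation}
Then for $c\ge c_0(d,\alpha,\beta)$ the minimax excess error over $\mathcal M$ is at least $\frac18\sum_Qp_Q\gamma_Q$.
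\end{lemma}

\begin{proof}
Let $\rho_X$ put mass $p_Q$ at the center of each $Q$ and the remaining mass at the origin. Let $\mu=\pm\gamma_Q$ on $Q$, with one sign for each cube, and $\mu=1$ elsewhere. The set in \eqref{T} is null if $t<\min_Q\gamma_Q$. Otherwise its mass is at most $\sum_Qp_Q\le t^q$, so \eqref{T} holds. We have $\tau_x\ge l_Q/2$ at the center of $Q$, and $\tau_x\ge a$ at the origin. Thus \eqref{tail} holds with right sides $(2r/a)^{d\alpha}$ and $(2r/a)^{d\beta}$. All these distributions lie in $\mathcal M$ once $c\ge c_0$.

Changing the sign on one cube $Q$ gives two laws of $D$ with Hellinger affinity
\[
\big(1-p_Q+p_Q(1-\gamma_Q^2)^{1/2}\big)^m\ge1-mp_Q\gamma_Q^2\ge3/4 .
\]
By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, which exceeds $1/4$. Under uniformly random signs, every rule therefore disagrees with $f_c$ at the center of $Q$ with probability at least $1/8$. Each such disagreement costs $p_Q\gamma_Q$.
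\end{proof}

The next lemma supplies the upper bound in the critical case.

\begin{lemma}\label{lem:tree}
There is a rule with expected excess error at most $C\sqrt{\log m/m}$ whenever \eqref{G} holds with $\alpha=1$.
\end{lemma}

\begin{proof}
Let $K$ be the least integer with $2^{Kd}\ge\sqrt m$. Put $\lambda=(m\log m)^{-1/2}$ and $b=1/(m\lambda)=\sqrt{\log m/m}$. Consider partitions $\mathcal T$ of $[0,1]^d$ into dyadic cubes of side at least $2^{-K}$, and classifiers $f$ that are constant on the cells of $\mathcal T$. With $|Q|$ the volume of $Q$, set
\[
\pen(\mathcal T)=\sum_{Q\in\mathcal T}\frac{P_m\mathbf 1_Q}{|Q|}.
\]
Let $(\hat{\mathcal T},\hat f)$ minimize $\lambda\pen(\mathcal T)-\langle y,f\rangle$.

For $z\in[0,1]^d$ and $0\le j\le K$, let $Q$ be the dyadic cube of side $2^{-j}$ containing $z$. Define
\[
a_j(z)=\frac{P_m\mathbf 1_Q}{|Q|^2},\quad S_j=\sum_{i\le j}a_i,\quad
Y_j(z)=\frac{|\langle\varepsilon,\mathbf 1_Q\rangle|}{|Q|},\quad
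U=\int_{[0,1]^d}\max_{j\le K}\big(Y_j-\tfrac\lambda2S_j\big)_+dz .
\]
Given $\mathcal T$, let $2^{-j(z)}$ be the side of the cell containing $z$. Then $\int S_{j(z)}(z)\,dz$ is the sum of $P_m\mathbf 1_{Q'}/|Q'|$ over the dyadic cubes $Q'$ that contain a cell of $\mathcal T$. For each cell $Q$ we have $\sum_{Q'\supseteq Q}1/|Q'|\le2/|Q|$, so this sum is at most $2\pen(\mathcal T)$. Every admissible pair thus satisfies
\begin{equation}\label{treenoise}
|\langle\varepsilon,f\rangle|\le\int Y_{j(z)}(z)\,dz\le U+\lambda\pen(\mathcal T).
\end{equation}
Conditionally on the inputs, \eqref{hoef} gives $\E Y_j^4\le16a_j^2/m^2$. Using $(Y-u)_+\le Y^4/u^3$ for $u>0$, we find for each $z$ that
\[
\E\max_j\big(Y_j-\tfrac\lambda2S_j\big)_+
\le b+\frac{16}{m^2}\sum_j\frac{a_j^2}{(b+\lambda S_j/2)^3}
\le b+\frac{32}{m^2\lambda}\int_0^\infty\frac{du}{(b+\lambda u/2)^2}=65b .
\]
Hence $\E U\le65b$.

Build $\mathcal T^\circ$ from $[0,1]^d$ by splitting a cube $Q$ as long as its side exceeds $2^{-K}$ and $f_c$ is not constant on $Q\cap X$. Let $f^\circ$ agree with $f_c$ on the cells where $f_c$ is constant, and equal $1$ on the others. A point of $X$ in a cell of side $2^{-j}$, $j\ge1$, has $\tau_x\le\sqrt d\,2^{1-j}$. By \eqref{tail}, such cells have total mass at most $C2^{-jd}$. So $\E\pen(\mathcal T^\circ)\le C(K+1)$ and $\E A(f^\circ)\le C2^{-Kd}$. The definition of $\hat f$ and \eqref{treenoise} give
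\[
\E A(\hat f)\le\E\big[A(f^\circ)+2U+2\lambda\pen(\mathcal T^\circ)\big]\le Cb .
\]

There are at most $2^{2^{Kd}}$ admissible classifiers. For each of them, \eqref{mgf} applied to $|\mu|\mathbf 1\{f\ne f_c\}$ gives $\E\exp(\frac m2[\cR(f)-\cR(f_c)-A(f)])\le1$. Summing over $f$ and using Jensen's inequality, we conclude that
\[
\E[\cR(\hat f)-\cR(f_c)]\le\E A(\hat f)+2^{Kd+1}/m\le Cb .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow from Theorem \ref{thm:main}, integrated over $\delta$, and from Lemma \ref{lem:tree}.

For the lower bound $m^{-\theta}$, choose $b\in\{\beta,\bar\beta\}$ with $\theta=b/(2b+1-\alpha)$. Divide $Q_0$ into $N=\lceil m^{\theta/(db)}\rceil^d$ equal cubes, and take $p_Q=N^{-1-\alpha}/4$ and $\gamma_Q=N^{\alpha-b}$. Then $mp_Q\gamma_Q^2=mN^{-(2b+1-\alpha)}/4\le1/4$. We have $\sum_Qp_Q=N^{-\alpha}/4\le\gamma_Q^q$ because $b\le\bar\beta$; when $q=\infty$, $\gamma_Q=1$. Also $\sum_Qp_Q\gamma_Q=N^{-b}/4\le N^{-\beta}$, so \eqref{cubes} holds. Lemma \ref{lem:assouad} gives the bound $N^{-b}/32\asymp m^{-\theta}$.

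Now let $\alpha=1$ and $\beta<\bar\beta$, so that $q<\infty$. By the bound just proved, we may assume that $m$ is large. Put $R=\lceil(\log m)^{1/d}\rceil^d$, $N_j=2^{jd}$ and
\[
\mathcal I=\big\{j\ge0:\ m^{1/(2\bar\beta)}\le N_j\le R^{-1}(m/R)^{1/(2\beta)}\big\}.
\]
Since $1\le\beta<\bar\beta$, we have $|\mathcal I|\asymp\log m$ and $|\mathcal I|\le R$. Divide $Q_0$ into $R$ equal cubes and assign a different one to each $j\in\mathcal I$. Divide the cube assigned to $j$ into $N_j$ cubes of side $l_j=a(RN_j)^{-1/d}$. On these take
\[
p_Q=\frac1{4RN_j^2},\qquad \gamma_Q=N_j\sqrt{R/m}\le1 .
\]
Then $mp_Q\gamma_Q^2=1/4$. Level $j$ has mass $(l_j/a)^d/4$, and a geometric sum gives the first part of \eqref{cubes}. The second part holds because, for every $j\in\mathcal I$,
\[
\sum_Qp_Q\gamma_Q=\frac{|\mathcal I|}{4\sqrt{Rm}}\le\sqrt{R/m}\le(RN_j)^{-\beta}=(l_j/a)^{d\beta}.
\]
Finally, let $N=\min_{j\in\mathcal I}N_j\ge m^{q/(2q+2)}$. Then $\sum_Qp_Q\le1/N\le(N/\sqrt m)^q\le\min_Q\gamma_Q^q$. Lemma \ref{lem:assouad} gives the bound $|\mathcal I|/(32\sqrt{Rm})\asymp\sqrt{\log m/m}$.
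\end{proof}

\section*{Appendix D. Proof of Theorem \ref{thm:fpc}}
We use two standard facts from VC theory; see \cite{BBL}. First, the functions $\sgn f$, with $f$ in a linear space of dimension $n$, have at most $(m+1)^n$ patterns on $m$ points. Second, suppose that a class of sets has at most $\mathcal S$ patterns on any $2m$ points. By the relative deviation inequality \cite[Theorem 5.1]{BBL}, with probability at least $1-4e^{-t}$ every set $G$ in the class satisfies
\begin{equation}\label{vc}
\rho_X(G)\le2P_m\mathbf 1_G+4(\log\mathcal S+t)/m .
\end{equation}

\begin{proof}[Proof of part (a)]
Put $t=\log(8/\delta)$ and $\nu=(n+1)\log(2m+1)+t$. By the choice of $s$ and \eqref{theta}, it suffices to bound the excess error by $C(s^{-d\beta}+(\nu/m)^\kappa)$. We may assume that $\nu\le m$.

By \eqref{hoef} and a union bound, with probability at least $1-2e^{-t}$ every pattern $v=\sgn f$, $f\in\mathcal P_s^d$, satisfies $|\langle\varepsilon,v-f_c\rangle|\le\sqrt{2\nu/m}\,\|v-f_c\|$. On the event of Lemma \ref{lem:var} this implies
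\[
|\langle\varepsilon,v-f_c\rangle|\le\tfrac12A(v)+C(\nu/m)^\kappa .
\]
Since $A$ is affine and $\clip f=\frac12\int_{-1}^1\sgn(f-u)\,du$, the same inequality holds for $v=\clip f$.

Let $v=\clip f_{D,n}$, and take $g$ from Lemma \ref{lem:approx}. Clipping does not increase the hinge loss, so $\langle y,v\rangle\ge\langle y,g\rangle$. Hence $A(v)-A(g)\le\langle\varepsilon,v-g\rangle$, which gives $A(v)\le3A(g)+C(\nu/m)^\kappa$. By \eqref{chernoff}, $A(g)\le Cs^{-d\beta}+2t/m$ with probability at least $1-e^{-t}$.

The sets $\{\sgn f\ne f_c\}\cap\{|\mu|>u\}$, with $f\in\mathcal P_s^d$ and $u\in[0,1]$, have at most $(2m+1)^{n+1}$ patterns on $2m$ points. Apply \eqref{vc} and integrate over $u$. Since $|v-f_c|\ge1$ wherever $\sgn f_{D,n}\ne f_c$, the excess error is at most $2A(v)+4\nu/m$. The total failure probability is at most $8e^{-t}=\delta$.
\end{proof}

\begin{proof}[Proof of part (b)]
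Put
\[
\omega=m^{-\theta_0},\quad \gamma=\omega^{1/(q+1)},\quad L=\lceil\omega^{-1/(d\beta)}\rceil,\quad N=L^d,\quad H=4dL .
\]
Divide $Q_0$ into $N$ equal cubes and call their centers grid points. Give each grid point mass $p=\gamma^q/(4N)$. Give mass $\omega/(4H)$ to each of the points $z_i=(\frac12+\frac i{2H},0,\dots,0)$, $1\le i\le H$. Put the remaining mass at the origin. Let $\mu=\gamma$ on $Q_0$, let $\mu=-1$ on the open balls of radius $1/(4H)$ about the $z_i$ with odd $i$, and let $\mu=1$ elsewhere.

Condition \eqref{T} holds because the grid has mass $\gamma^q/4$. We have $\tau_{z_i}\ge1/(16dL)$, and $\tau_x\ge1/(4d)$ at the other atoms. Since $\omega\le(2/L)^{d\beta}$, it follows that $\rho_X(\{\tau_x\le r\})\le\min\{1,(32dr)^{d\beta}\}$. This gives both parts of \eqref{tail}, so $\rho\in\mathcal M$ for $c\ge c_0$.

Suppose first that $s<dL$. If a polynomial classifies both $z_{2i-1}$ and $z_{2i}$ correctly, its restriction to the first axis is nonzero and has a root in $(z_{2i-1},z_{2i}]$. This can happen for at most $s$ of the $2dL$ pairs. The excess error is therefore at least $dL\,\omega/(4H)=\omega/16$.

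Suppose next that $s\ge dL$, and let $z$ be a grid point. Multiply the tensor Lagrange polynomial of the grid at $z$ by $x(2)/z(2)$. The product has degree at most $d(L-1)+1\le s$, equals $1$ at $z$, and vanishes at all other atoms. Every minimizer in \eqref{fpc} must thus minimize the empirical hinge loss at $z$ separately. If the labels observed at $z$ have negative sum, this forces $f_{D,n}(z)\le-1$.

Let $Z\in[0,1]$ be the fraction of grid points with negative label sum. For $s\ge dL$ the excess error is at least $Np\gamma Z=\omega Z/4$. For every degree and every minimizer it is therefore at least $\omega Z/16$.

It remains to bound $\E Z$. By \eqref{theta}, $m\gamma^{q+2}=\omega^{-1/\beta}$, so $2^{-d}/4\le mp\gamma^2\le1/4$ and $mp\to\infty$. The label sum at a grid point is a sum of $m$ independent variables bounded by $1$, with mean $mp\gamma$ and variance $mp(1-p\gamma^2)$. Its mean is at most $1/2+o(1)$ standard deviations. By the Lindeberg central limit theorem, it is negative with probability at least $\mathbf P[G<-1/2]-o(1)$, where $G$ is standard normal. This exceeds $1/4$ for large $m$. Hence $\E Z\ge1/4$, and the expected excess error is at least $\omega/64$.
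\end{proof}

\end{document}
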